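\documentclass[amsmath,amssymb,nofootinbib,onecolumn]{revtex4}
\parskip=\medskipamount
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tr}{\mathrm{Tr}_z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Can smarter neurons make multiplication cheap?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single hidden layer needs exponentially many neurons to multiply $n$ numbers with vanishing error. We ask what remains of this no-flattening theorem when a fixed error is tolerated and each neuron may apply its activation function to an arbitrary polynomial of degree $t$. For inputs uniform on the cube $[-1,1]^n$ and any fixed relative mean squared error, we prove that $2^{\Theta(n/t^3)}$ neurons are necessary and sufficient, up to factors polynomial in $n$. The lower bound allows arbitrary activation functions and unbounded weights, extends to a wide class of input distributions, and shows that smaller networks are exponentially uncorrelated with the product. The exponent differs from the $n/t$ that governs exact representation by sums of powers. We deduce that a network of squaring layers needs logarithmic depth or superpolynomial size to multiply, even if one of its layers is given an arbitrary continuous activation function.
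\end{abstract}

\maketitle

\section{Introduction}

Shallow neural networks can approximate any continuous function on a cube \cite{cybenko,hornik}, so the case for depth rests on efficiency. One of the cleanest examples is the product
\[
P(x)=x_1x_2\cdots x_n .
\]
Lin, Tegmark and Rolnick \cite{ltr} showed that a deep network evaluates $P$ with about $4n$ neurons, whereas a single hidden layer needs $2^n$. They called this a \emph{no-flattening theorem}.

\subsection{How much depends on the fine print?}

Their lower bound makes three assumptions that a practitioner might hope to exploit:
\begin{itemize}
\item {\bf Accuracy:} the network must reproduce the Taylor expansion of $P$ through degree $n$. In practice a small average error is enough.
\item {\bf Activation:} the neurons share one smooth activation function with nonvanishing Taylor coefficients, and have no biases.
\item {\bf Linearity:} each neuron sees one linear combination of the inputs. Radial units, gated units and neurons fed by earlier layers all see more.
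\end{itemize}
We drop all three at once, letting each neuron apply any function to any polynomial of degree $t$. The cost of flattening remains exponential, and we determine its exponent up to a constant factor: it is $n/t^3$.

In Section~\ref{FlatSec} we define the model, review earlier work and state the theorems. In Section~\ref{WhySec} we explain the exponent and draw a consequence for deep networks. Section~\ref{ConcSec} concludes, and Appendix~\ref{ProofSec} contains the proofs.

\section{Flat networks with nonlinear neurons}
\label{FlatSec}

\subsection{What counts as a neuron?}

Let the inputs $x_1,\dots,x_n$ be independent with a common law $\mu$ of finite second moment. We measure a network $f$ by its relative error
\[
\mathcal E(f)=\E(f-P)^2\big/\,\E P^2 ,
\]
so that the network which always outputs zero has $\mathcal E=1$.

For integers $t,r\ge1$, a \emph{unit of degree $t$ and arity $r$} is a square-integrable function
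\[
g\big(Q_1(x),\dots,Q_r(x)\big),
\]
where the $Q_i$ are real polynomials of degree at most $t$ and $g$ is any Borel function. A \emph{flat network} is a sum of $m$ units, each with its own $g$ and its own polynomials. No coefficient is required to be bounded.

Ordinary neurons have $t=r=1$. Radial units with arbitrary covariance have $t=2$ and $r=1$, and gated linear units have $t=1$ and $r=2$. The function $g$ may itself be a deep network of any size.

\subsection{What is known?}

Rolnick and Tegmark \cite{rt} extended the count of \cite{ltr} to other monomials and considered uniform approximation, with $t=1$ and error tending to zero. For general $t$, the closest result is Kayal's theorem \cite{kayal} that writing $P$ \emph{exactly} as a sum of powers of degree-$t$ polynomials takes $2^{\Theta(n/t)}$ terms. His method of shifted partial derivatives, which extends that of Nisan and Wigderson \cite{nw}, is the starting point of our lower bound.

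At fixed error, results are available in low degree. Quantum optics provides some for Gaussian inputs, where $P$ describes $n$ single photons and exponentials of linear and quadratic polynomials describe coherent and Gaussian states. Lower bounds for coherent states appear in \cite{cc,rs}. Wei, Wu, Liu and Liu \cite{wei} proved a robust exponential bound for Gaussian states, which corresponds to $t=2$ with exponential activation. For $t=1$ and arbitrary activations, Zhu and Ren \cite{zr} proved an exponential bound on the cube for a specially designed target. Like them, we use a tensor product of matrix-valued tests and bound a trace by a rank and a Frobenius norm. Related correlation bounds for Boolean inputs and polynomials over finite fields are proved in \cite{chlltv}.

We know of no earlier fixed-error bound for $P$ that allows arbitrary activations with $t\ge2$, or that finds the dependence on $t$.

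\subsection{A no-flattening theorem at fixed accuracy}

{\bf Theorem 1}: \emph{Let $\mu$ be uniform on $[-1,1]$, and let $\sigma:\R\to\R$ be any $C^\infty$ function that is not a polynomial. For $0<\epsilon<1$, let $m(n,t,\epsilon)$ be the least $m$ for which some network $f=\sum_{j=1}^m w_j\sigma(Q_j)$ with $\deg Q_j\le t$ has $\mathcal E(f)\le\epsilon$. There are absolute constants $c,C>0$ such that, for all $n,t\ge1$,}
\begin{equation}
\label{MainEq}
\frac{1-\epsilon}{Ct}\;e^{\,cn/t^3}\;\le\; m(n,t,\epsilon)\;\le\; n^4\,e^{\,C(n/t^3+1/\epsilon)} .
\end{equation}

Thus at any fixed error, a flat network of polynomial size exists if and only if $t=\Omega\big((n/\log n)^{1/3}\big)$. The lower bound is a special case of a much more general statement.

{\bf Theorem 2}: \emph{Suppose that $\mu$ has finite second moment and dominates a positive multiple of Lebesgue measure on some interval around $0$. There are an absolute constant $C$ and a constant $c>0$ depending only on $\mu$ such that every sum $f$ of $m$ units of degree $t$ and arity $r$ satisfies}
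\begin{equation}
\label{CorrEq}
(\E\, fP)^2\;\le\; m\,(Ct)^r\,e^{-cn/t^3}\;\E f^2\;\E P^2 .
\end{equation}
\emph{In particular, $\mathcal E(f)\ge 1-m(Ct)^re^{-cn/t^3}$.}

The last claim follows because the best scalar multiple of $f\neq0$ has relative error $1-(\E fP)^2/(\E f^2\,\E P^2)$. In other words, a network well below the threshold does essentially no better than outputting zero.

Theorem 2 covers uniform, Gaussian and Laplace inputs. Some assumption on $\mu$ is needed, since a single neuron can multiply bits \cite{ltr}.

\section{Why $t^3$?}
\label{WhySec}

The next two subsections give intuition only. The proofs do not depend on them.

\subsection{Multiplying with logarithms}

The identity $P=\exp\sum_i\log x_i$ suggests that one neuron should suffice, and it underlies the two-layer construction of Blanchard and Bennouna \cite{bb}. The obstacle is the singularity at zero. A complex polynomial of degree $t$ can follow $\log x$ except in a window of width about $1/t$. The mean square of $P$ weights each input by $x^2$, so this window has weight
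\[
\int_{|x|<1/t}x^2\,dx\sim t^{-3}.
\]
In effect, only about $n/t^3$ of the inputs are difficult. Our construction pays a constant factor for each of them.

\subsection{Why no neuron can do better}

Differentiating $g(Q)$ produces a derivative of $g$ times a polynomial of low degree. Polynomial multiples of the derivatives of a unit therefore span a small space, while those of $P$ span a larger one. This is Kayal's argument \cite{kayal}.

The difficulty is that a small mean squared error can have enormous derivatives. We need a matrix that detects the difference in dimension and is also controlled by the $L^2$ norm. The gain is only of order $t^{-3}$ per input, so this control must be almost lossless: even a factor $1.01$ per input would be fatal for large $t$. We start from a matrix that loses nothing and gains nothing, and show that it has enough slack to absorb one extra row and column carrying a derivative.

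\subsection{What about deeper networks?}

{\bf Corollary}: \emph{Let $\mu$ be uniform on $[-1,1]$. Consider a network with one distinguished layer of $m$ neurons having arbitrary continuous activations. Suppose that the inputs to these neurons are polynomials of degree at most $t$ in $x$, and that the output is a polynomial of degree at most $d\ge1$ in their values. If the relative error is at most $\epsilon<1$, then}
\[
m+1\;\ge\;\frac{(1-\epsilon)^{1/d}}{Ct}\,\exp\Big(\frac{cn}{d\,t^3}\Big).
\]

To see this, expand the output into at most $(m+1)^d$ monomials. Each is a unit of degree $t$ and arity $d$, so Theorem 2 applies.

For example, suppose that all other hidden layers use the activation $u\mapsto u^2$ and that there are $L$ of them, of any width. Then $dt^3\le 8^L$. If $L\le(\frac13-\delta)\log_2n$ for a fixed $\delta>0$, the distinguished layer needs $\exp\big(\Omega(n^{3\delta})\big)$ neurons. In contrast, $\lceil\log_2 n\rceil$ squaring layers compute $P$ exactly with $O(n)$ neurons.

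\section{Conclusions}
\label{ConcSec}

The exponential cost of flattening multiplication survives fixed error, arbitrary activation functions, unbounded weights and nonlinear pre-activations. With neurons of degree $t$, the exponent is $\Theta(n/t^3)$. Tolerating error changes the answer dramatically: for $t=\lceil n^{1/3}\rceil$, an exact sum of powers needs $2^{\Omega(n^{2/3})}$ terms \cite{kayal}, while $O(n^4)$ neurons reach a relative error of one percent.

We have not determined the constant in the exponent, and the value of $c$ given by our proof is very small. In particular, for $t=1$ we do not recover the base $2$ that \cite{ltr} obtain in their more restrictive setting. It would be interesting to find this constant, and to find the exponent for inputs confined to one side of zero.

\appendix

\section{The no-flattening theorem at fixed accuracy}
\label{ProofSec}

Throughout, $C$ denotes an absolute constant that may change from line to line. Other auxiliary notation is local to each of the two proofs.

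\subsection{Proof that $n^4e^{C(n/t^3+1/\epsilon)}$ neurons are sufficient}

We may assume $t\le n$, since for larger $t$ we can use neurons of degree $n$. Give each coordinate the measure $\frac32dx$ on $[-1,1]$. This leaves relative errors unchanged and makes $\|x\|=1$ and $\|P\|=1$ in the $L^2$ norm.

Until the last step we work with complex functions. An \emph{exponential} means a function $\exp\sum_iq_i(x_i)$, where the $q_i$ are complex polynomials of degree at most $t$. We write $u^{\otimes b}$ for $u(x_1)\cdots u(x_b)$.

\subsubsection{One input}

Fix a smooth even function $\chi\ge0$ supported in $[-1,1]$ with $\chi(0)=1$. Let $1/t\le h\le1$. For each of the ten solutions of $\zeta^{10}=-1$, put
\[
u_\zeta(x)=x+\zeta\chi_h(x),\qquad \chi_h(x)=h\chi(x/h).
\]
Since $\zeta$ is not real, $u_\zeta$ has no real zero. It has a smooth logarithm $\log h+\lambda_\zeta(x/h)$, where $\lambda_\zeta(y)$ is a fixed smooth function that equals $\log|y|$ plus a constant on each of the rays $y\ge1$ and $y\le-1$. By the chain rule, $F(\theta)=\log u_\zeta(\sin\theta)$ satisfies
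\[
|F^{(54)}(\theta)|\le C\,(h+|\sin\theta|)^{-54}.
\]

We smooth $F$ in the manner of Jackson \cite{jackson}. Fix an even Schwartz function $K$ whose Fourier transform $\int K(y)e^{-i\xi y}dy$ is supported in $[-1,1]$ and equals $1$ near $0$. Then $\int F(\theta-y/t)K(y)\,dy$ is a trigonometric polynomial of degree at most $t$ that is invariant under $\theta\mapsto\pi-\theta$. It therefore equals $q_\zeta(\sin\theta)$ for a polynomial $q_\zeta$ of degree at most $t$.

The kernel $K$ has integral $1$, and all its higher moments vanish. Moreover, if $|\theta'-\theta|\le|y|/t$, then $h+|\sin\theta|\le(1+|y|)(h+|\sin\theta'|)$ because $1/t\le h$. Taylor's theorem now gives
\begin{equation}
\label{JacksonEq}
|q_\zeta(x)-\log u_\zeta(x)|\le C\,\big[t(h+|x|)\big]^{-54}\le C\qquad(|x|\le1).
\end{equation}
In particular, $|q_\zeta|\le C\log 2t$ on $[-1,1]$. Also $|u_\zeta|$ and $|e^{q_\zeta}|$ are at most $C(h+|x|)$, and
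\[
|e^{q_\zeta}-u_\zeta|\le C(h+|x|)\big[t(h+|x|)\big]^{-54}.
\]
Integrating, we find that $\ip{e^{q_\zeta}}{u_\zeta}$ and $\|e^{q_\zeta}\|^2$ both differ from $\|u_\zeta\|^2$ by at most $Ch^3(th)^{-54}$. Finally, $\chi_h$ is even and hence orthogonal to $x$, so $\|u_\zeta\|^2=1+\|\chi_h\|^2\le1+Ch^3$.

\subsubsection{A group of inputs}

Consider $b$ inputs with $bh^3\le2$. The inner products just estimated have modulus at most $1+Ch^3$. Expanding the square and comparing their $b$-th powers gives
\[
\big\|(e^{q_\zeta})^{\otimes b}-u_\zeta^{\otimes b}\big\|^2\le C\,bh^3(th)^{-54}.
\]
Next we average over $\zeta$, a variant of Ben-Or's interpolation trick (see \cite{nw}). The expansion of $u_\zeta^{\otimes b}$ into products of $x$'s and $\chi_h$'s is orthogonal, and averaging removes all terms with between one and nine factors $\chi_h$. What remains apart from $x^{\otimes b}$ has squared norm at most $\sum_{j\ge10}\binom bj\|\chi_h\|^{2j}\le C(bh^3)^{10}$. Therefore
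\begin{equation}
\label{GroupEq}
\Big\|\frac1{10}\sum_\zeta(e^{q_\zeta})^{\otimes b}-x^{\otimes b}\Big\|^2\le C(bh^3)^{10}+C\,bh^3(th)^{-54}.
\end{equation}

\subsubsection{A block of inputs}

Say that a function has \emph{cost} at most $u$ if it is a linear combination of at most $e^u$ exponentials whose coefficients have absolute sum at most $e^{u^2}$. Cost is subadditive under products of functions of disjoint sets of variables.

Let $p$ be the product of a block of at most $t^3$ inputs. We claim that for every $j\ge0$ there is a function $F_j$ of cost at most $3\cdot2^j$ with
\begin{equation}
\label{BlockEq}
\|F_j-p\|\le C\,4^{-j}.
\end{equation}
Write $B=2^j$ and distinguish two cases.
\begin{itemize}
\item If $B\le t^3$, split the block into at most $B$ groups of size at most $2t^3/B$, and take $h=B^{1/9}/t$. Then $bh^3\le2B^{-2/3}$, so the right side of (\ref{GroupEq}) is at most $CB^{-6}$. Let $F_j$ be the product of the group approximations. It is an average of at most $10^B$ exponentials, and $\|F_j-p\|\le(1+CB^{-3})^B-1\le CB^{-2}$.
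\item If $B>t^3$, take $F_j=\prod_iB^2\sinh(x_i/B^2)$. Each factor is within $CB^{-4}$ of $x_i$, so $\|F_j-p\|\le CB^{-3}$. There are at most $2^B$ exponentials, and their coefficients have absolute sum at most $B^{2B}$.
\end{itemize}
This proves the claim.

Now orthogonalize, discarding nearly dependent vectors. Put $V_{-1}=0$. If $F_j$ has distance at least $4^{-j}$ from $V_{j-1}$, let $V_j=V_{j-1}+\mathbb CF_j$, and otherwise let $V_j=V_{j-1}$. By (\ref{BlockEq}), $p$ is within $C4^{-j}$ of $V_j$. Hence there is an orthogonal expansion
\[
p=\sum_{j\ge0}w_j,\qquad w_j\in V_j\cap V_{j-1}^\perp,\qquad \|w_j\|\le C4^{-j}.
\]
Let $\Lambda_j$ be the absolute sum of the coefficients of the $j$-th Gram--Schmidt unit vector in terms of $F_0,\dots,F_j$, with $\Lambda_j=0$ if $F_j$ was discarded. Since $\|F_j\|\le C$, we have $\Lambda_j\le4^j(1+C\sum_{i<j}\Lambda_i)$, and so $\Lambda_j\le e^{C(j+1)^2}$. It follows that $w_j$ has cost at most $C2^j$.

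\subsubsection{All inputs}

Split the inputs into $M=\lceil n/t^3\rceil$ blocks and multiply their expansions. This writes $P$ as an orthogonal sum of terms indexed by $(j_1,\dots,j_M)$, which we truncate as in Smolyak's sparse grids \cite{smolyak}.

The squared norms of the terms form a probability distribution under which the $j_i$ are independent and $\E\,4^{j_i}\le C$. By Chebyshev's inequality, there is an integer $U$ with $1/\epsilon\le U\le C(M+1/\epsilon)$ such that $\sum_i2^{j_i}>U$ has probability at most $\epsilon/4$. Discard these terms. At most $2^U$ terms remain, each of cost at most $CU$. We obtain a function of cost at most $CU$ within distance $\sqrt\epsilon/2$ of $P$.

It remains to convert exponentials into neurons. Every exponent $Q$ that occurs satisfies $|Q|\le Cn\log2n$ on the cube. Replace each $e^Q$ by its Taylor polynomial of degree $D=\lceil C'(n\log2n+U^2)\rceil$. For a large enough absolute constant $C'$, each replacement has uniform error at most $2^{-D}$, and the total change in norm is at most $3^{n/2}e^{CU^2}2^{-D}\le\sqrt\epsilon/4$.

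Taking the real part does not increase the error. Each exponential has now become a real polynomial of degree at most $D$ in $\mathrm{Re}\,Q$ and $\mathrm{Im}\,Q$. By the Vandermonde determinant, this is a linear combination of the powers
\[
y^d,\qquad y=\mathrm{Re}\,Q+k\,\mathrm{Im}\,Q,\qquad 0\le k\le d\le D .
\]
Since $\sigma$ is not a polynomial, for each $d$ there is a point $b_d$ with $\sigma^{(d)}(b_d)\ne0$. Uniformly for bounded $y$,
\[
y^d=\lim_{\gamma\to0}\frac{1}{\gamma^d\sigma^{(d)}(b_d)}\sum_{l=0}^d(-1)^{d-l}\binom dl\,\sigma(b_d+l\gamma y).
\]
Each $b_d+l\gamma y$ is a real polynomial of degree at most $t$ in $x$. Choosing $\gamma$ small adds at most $\sqrt\epsilon/4$ to the error. The resulting network has $\mathcal E\le\epsilon$ and at most
\[
(D+1)^3e^{CU}\le n^4e^{C(n/t^3+1/\epsilon)}
\]
neurons. This proves the upper bound in Theorem 1.

\subsection{Proof that exponentially many neurons are necessary}

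We prove Theorem 2, which contains the lower bound in Theorem 1. Rescale the inputs so that $\int x^2d\mu=1$, and fix $\ell,\lambda>0$ with $d\mu\ge\lambda\,dx$ on $[-\ell,\ell]$.

Smooth compactly supported functions are dense in $L^2$ of any finite Borel measure on $\R^r$. Applying this to the law of $(Q_1,\dots,Q_r)$ for each unit, we may assume that every $g$ is smooth and compactly supported. Then $f$ is smooth and bounded.

\subsubsection{A weighted basis on the circle}

For real functions on the circle, write $\overline u=\frac1{2\pi}\int u\,d\theta$ and $\ip uv=\overline{uv}$. Let $s=\sin\theta$, and let $\T_j$ be the space of real trigonometric polynomials of degree at most $j$.

Choose an orthonormal family $e_i=sp_i$, $i\in I$, with \emph{levels} $|i|\in\{0,1,\dots\}$, such that the elements of level at most $j$ span $s\T_j$. Thus $p_i\in\T_{|i|}$. There is one element of level $0$, and there are two of each higher level. The family is complete in $L^2$, since a function orthogonal to every $s\T_j$ vanishes almost everywhere. Put
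\[
z=e^{-1/t},\qquad Ze_i=z^{|i|}e_i,\qquad \rho=\sum_{i\in I}z^{|i|}e_i^2,\qquad \kappa=\overline\rho=\frac{1+z}{1-z}\le3t .
\]

We need two estimates. First, any $u\in s\T_j$ vanishes at $0$ and $\pi$, and Cauchy--Schwarz on its Fourier series gives $|u'|^2\le2(j+1)^3\|u\|^2$. Hence
\begin{equation}
\label{PointEq}
u^2\le5(j+1)^3\|u\|^2s^2\qquad(u\in s\T_j).
\end{equation}
Maximizing over unit vectors gives $\sum_{|i|\le j}e_i^2\le5(j+1)^3s^2$. Summing with weights $(1-z)z^j$ then gives $\rho\le Ct^3s^2$.

Second, let $w$ be smooth. Integration by parts shows that the projection of $w'$ onto $s\T_j$ has norm at most $(j+1)\|w\|$. Since $1-\sqrt z\ge1/(4t)$,
\begin{equation}
\label{DerivEq}
\|Z^{1/4}w'\|^2\le\sum_{j\ge0}(1-\sqrt z)z^{j/2}(j+1)^2\|w\|^2\le32\,t^2\|w\|^2 .
\end{equation}

\subsubsection{A matrix that detects the zero of $x$}

Fix the constants
\[
L=40,\qquad \beta=e^{-50},\qquad \alpha=\beta/1000,\qquad \xi=e^{-2}\alpha\beta ,
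\]
and let $J=Lt$. Using the Fej\'er and Dirichlet kernels, define
\[
q=t^{1/2}\sum_{|k|<t}\Big(1-\frac{|k|}t\Big)e^{ik\theta},\qquad y=sq,\qquad
v=2t^{-1/2}\sin^2\big((J+1)\theta\big)\sum_{|k|\le J}e^{ik\theta}.
\]
The function $y\in s\T_{t-1}$ has at most $2t$ nonzero Fourier coefficients, each of modulus at most $t^{-1/2}$. Thus $\|y\|^2\le2$, and $y'(0)=q(0)=t^{3/2}$.

The function $v$ is divisible by $s^2$ and has degree $3J+2$, so both $v$ and $v'$ lie in $s\T_{3J+1}$. Writing $2\sin^2((J+1)\theta)=1-\cos((2J+2)\theta)$ shows that $\|v\|^2=\frac32(2J+1)/t\le5L$ and that
\[
\ip vu=t^{-1/2}u(0)\qquad(u\in\T_J).
\]
In particular $\ip v{y'}=t$, and $v$ is orthogonal to $s\T_{J-1}$. So $v$ involves only the levels from $J$ to $3J+1$, and
\begin{equation}
\label{vEq}
\|Z^{1/4}v\|^2\le5Le^{-L/2},\qquad \|Z^{-1/4}v\|^2\le5Le^{2L},\qquad \|v'\|^2\le125L^3t^2 .
\end{equation}

Add one index $*$, of level $|{*}|=2t$. For a smooth function $G$ on the circle, define a matrix indexed by $I\cup\{*\}$ by
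\[
\Psi(G)_{ik}=\ip{\psi_i}{D_kG},
\]
where
\[
\psi_i=e_i,\quad D_iG=p_iG\quad(i\in I),\qquad\qquad \psi_*=\beta v,\quad D_*G=\frac\alpha t\,(qG)' .
\]
For any matrix whose indices have levels, put
\[
\Tr\Psi=\sum_iz^{|i|}\Psi_{ii},\qquad \|\Psi\|_z^2=\sum_{i,k}z^{(|i|+|k|)/2}\Psi_{ik}^2 .
\]

{\bf Lemma 1}: \emph{There are continuous functions $A$ and $B\ge0$ on the circle such that, for every smooth $G$ and $\phi=G/s$,}
\[
\Tr\Psi(G)=\ip A\phi,\qquad \|\Psi(G)\|_z^2\le\ip B{\phi^2}.
\]
\emph{They satisfy}
\[
|A|,\,B\le Ct^3s^2,\qquad \overline{|A-B|}\le C,\qquad 2\overline A-\overline B\ge\kappa+\xi .
\]

\emph{Proof.} Although $\phi$ may be singular, $\phi u$ is smooth whenever $u\in s\T_j$. This covers every product used below.

For $i\in I$ we have $\Psi_{ii}=\ip{e_i^2}\phi$. Since $qG=y\phi$, integration by parts gives $\Psi_{**}=\alpha\beta\ip\tau\phi$, where $\tau=-v'y/t$ has mean $\overline\tau=\ip v{y'}/t=1$. As $z^{|*|}=e^{-2}$, the trace formula holds with
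\[
A=\rho+\xi\tau .
\]

We bound the norm in four pieces.

\emph{The main block.} For $i,k\in I$, the entries $\phi_{ik}=\Psi_{ik}=\ip{e_i}{\phi e_k}$ are symmetric, and $\sum_i\phi_{ik}^2=\|\phi e_k\|^2$. The contribution of this block is therefore exactly $\ip\rho{\phi^2}-S$, where
\[
S=\frac12\sum_{i,k\in I}\big(z^{|i|/2}-z^{|k|/2}\big)^2\phi_{ik}^2\ge0 .
\]
The quantity $S$ is the slack that will pay for the extra row.

\emph{The extra row.} Its entries are $\Psi_{*k}=\beta\ip{\phi v}{e_k}$, so it contributes at most $\beta^2\|Z^{1/4}(\phi v)\|^2$. With $v_k=\ip v{e_k}$, the $i$-th coefficient of $Z^{1/4}(\phi v)-\phi\,Z^{1/4}v$ is
\[
\sum_k\big(z^{|i|/4}-z^{|k|/4}\big)\phi_{ik}v_k .
\]
Now $|z^{|i|/4}-z^{|k|/4}|\le z^{-|k|/4}\,|z^{|i|/2}-z^{|k|/2}|$. By Cauchy--Schwarz, this difference of functions has squared norm at most $2S\|Z^{-1/4}v\|^2$. The row thus contributes at most
\[
4\beta^2\|Z^{-1/4}v\|^2S+2\beta^2\ip{(Z^{1/4}v)^2}{\phi^2}\;\le\; S+2\beta^2\ip{(Z^{1/4}v)^2}{\phi^2},
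\]
where we used (\ref{vEq}) and $20Le^{2L}\beta^2\le1$.

\emph{The extra column.} Its entries are $\Psi_{i*}=(\alpha/t)\ip{e_i}{(y\phi)'}$. By (\ref{DerivEq}), it contributes at most $32\alpha^2\ip{y^2}{\phi^2}$.

\emph{The corner.} By (\ref{vEq}) and $125L^3\beta^2\le1$, we have $\Psi_{**}^2\le\alpha^2\beta^2t^{-2}\|v'\|^2\|y\phi\|^2\le\alpha^2\ip{y^2}{\phi^2}$.

When we add the four pieces, $S$ cancels. The norm bound therefore holds with
\[
B=\rho+\nu,\qquad \nu=2\beta^2(Z^{1/4}v)^2+33\alpha^2y^2 .
\]
Our constants give
\[
\overline\nu\le10Le^{-L/2}\beta^2+66\alpha^2<7\cdot10^{-5}\beta^2<\xi ,
\]
so $2\overline A-\overline B=\kappa+2\xi-\overline\nu\ge\kappa+\xi$.

Finally, $y$, $v'/t$ and $Z^{1/4}v$ lie in $s\T_{3J+1}$ and have norm at most $C$. Hence $\overline{|\tau|}+\overline\nu\le C$, and (\ref{PointEq}) gives $|\tau|+\nu\le Ct^3s^2$. Together with $\rho\le Ct^3s^2$, this proves the remaining claims. $\square$

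\subsubsection{Matching the input distribution}

The functions $A$ and $B$ do not reproduce the measure $\mu$. We correct for this by mixing $\Psi$ with point evaluations. There are two kinds of \emph{probe} $\omega$, each of which turns a function $G$ on $\R$ into a matrix $\Psi_\omega(G)$:
\begin{itemize}
\item An \emph{active} probe is a radius $R\in[\ell/2,\ell]$. It applies $\Psi$ to the function $\theta\mapsto G(R\sin\theta)/R$.
\item A \emph{passive} probe is a point $x\ne0$. It returns a $1\times1$ matrix of level $0$, equal to a fixed multiple of $G(x)$.
\end{itemize}

{\bf Lemma 2}: \emph{There is $\eta_0>0$, depending only on $\mu$, with the following property. Put $\eta=\eta_0/t^3$. The multiples above and a measure $\mathsf m$ on probes can be chosen so that the active probes have total mass $\eta$, the passive probes have total mass at most $1-\eta\kappa-\eta\xi/2$, and every bounded smooth $G$ satisfies}
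\begin{equation}
\label{OneEq}
\int\Tr\Psi_\omega(G)\,d\mathsf m=\int xG\,d\mu,\qquad \int\|\Psi_\omega(G)\|_z^2\,d\mathsf m\le\int G^2d\mu .
\end{equation}

\emph{Proof.} Let $d\hat\mu=x^2d\mu$, which is a probability measure, and now write $\phi(x)=G(x)/x$. Take $R\in[\ell/2,\ell]$ and $\theta$ independent and uniform. Then $x=R\sin\theta$ is supported in $[-\ell,\ell]$ and has density
\[
\frac2\ell\int_{\max(|x|,\ell/2)}^\ell\frac{dR}{\pi\sqrt{R^2-x^2}}\le\frac2\ell ,
\]
where we used $R^2-x^2\ge\frac\ell2(R-|x|)$. Also $s^2\le4x^2/\ell^2$.

Weight the joint law of $(R,\theta)$ by $A(\theta)$ or by $B(\theta)$, and push it forward to $x$. By Lemma 1 and the bounds just noted, the results have the form $a\,d\hat\mu$ and $b\,d\hat\mu$, where
\[
|a|\le Kt^3,\qquad 0\le b\le Kt^3,\qquad \int|a-b|\,d\hat\mu\le K,\qquad \int(2a-b)\,d\hat\mu\ge\kappa+\xi .
\]
Here $K\ge1$ depends only on $\ell$ and $\lambda$. Lemma 1 also gives
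\[
\E_R\,\Tr\Psi_R(G)=\int a\phi\,d\hat\mu,\qquad \E_R\,\|\Psi_R(G)\|_z^2\le\int b\phi^2d\hat\mu .
\]

Take $\eta_0=\xi/(8K^2)$, so that $\eta|a|,\eta b\le\frac12$. On active probes, let $\mathsf m$ be $\eta$ times the uniform distribution. On passive probes, put
\[
\Psi_x(G)=\frac{1-\eta b(x)}{1-\eta a(x)}\,\phi(x),\qquad d\mathsf m=\frac{(1-\eta a)^2}{1-\eta b}\,d\hat\mu .
\]
The passive probes contribute $\int(1-\eta a)\phi\,d\hat\mu$ to the trace and $\int(1-\eta b)\phi^2d\hat\mu$ to the squared norm. Adding the active contributions gives (\ref{OneEq}).

To bound the passive mass, use the identity
\[
\frac{(1-\eta a)^2}{1-\eta b}=1-\eta(2a-b)+\frac{\eta^2(a-b)^2}{1-\eta b}.
\]
Its integral against $\hat\mu$ is at most $1-\eta(\kappa+\xi)+4K^2t^3\eta^2=1-\eta\kappa-\eta\xi/2$. $\square$

\subsubsection{Counting dimensions}

Given probes $\omega=(\omega_1,\dots,\omega_n)$, let $\Psi_\omega(f)$ be the matrix obtained by applying $\Psi_{\omega_i}$ in the $i$-th variable for each $i$. Its rows and columns are indexed by tuples, and the level of a tuple is the sum of the levels of its entries.

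Each entry of a probe is either a point evaluation or, after integration by parts, an integral against a smooth function on the circle. Applying it in one variable thus leaves a bounded smooth function of the others. The trace series converges absolutely, because diagonal entries grow at most polynomially with the level. We may therefore apply (\ref{OneEq}) one variable at a time, and Fubini's theorem gives
\begin{equation}
\label{ManyEq}
\int\Tr\Psi_\omega(f)\,d\mathsf m^n=\E\,fP,\qquad \int\|\Psi_\omega(f)\|_z^2\,d\mathsf m^n\le\E f^2 .
\end{equation}

Fix $\omega$, and let $k$ be the number of its active probes. Let $\Psi^{(l)}$ be the finite submatrix of $\Psi_\omega(f)$ formed by the rows and columns of level at most $l$. Let $N_k(l)$ be the number of points of $\mathbb Z^k$ with $\ell^1$ norm at most $l$. This is the dimension of the space of real trigonometric polynomials in $k$ angles of total degree at most $l$. We claim that
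\begin{equation}
\label{RankEq}
\mathrm{rank}\,\Psi^{(l)}\le m\binom{k+r}{r}N_k(l).
\end{equation}

It suffices to treat one unit. Fixing the passive variables and substituting $x_i=R_i\sin\theta_i$ for the active ones turns it into $g(\tilde Q)$, where $\tilde Q=(\tilde Q_1,\dots,\tilde Q_r)$ consists of trigonometric polynomials of total degree at most $t$. To form a column, we apply one operator $D_i$ in each active variable and then apply a linear map that is the same for all columns.

An operator $D_i$ with $i\in I$ multiplies by a trigonometric polynomial of degree at most $|i|$. The operator $D_*$ multiplies by $q$ and differentiates once. By the chain rule, it raises the order of differentiation of $g$ by at most one and the degree of the accompanying factor by at most $(t-1)+t\le|{*}|$. Every column of level at most $l$ is therefore the image of a function
\[
\sum_{\gamma\in\mathbb N^r,\ \gamma_1+\dots+\gamma_r\le k}(\partial^\gamma g)(\tilde Q)\;h_\gamma ,
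\]
in which each $h_\gamma$ is a trigonometric polynomial of total degree at most $l$. These functions span a space of dimension at most $\binom{k+r}rN_k(l)$, which proves (\ref{RankEq}).

We now average over $l\ge0$ with weights $(1-z)z^l$. Since $z^{\max(j,j')}\le z^{(j+j')/2}$, we have
\begin{align*}
\sum_l(1-z)z^l\,\mathrm{tr}\,\Psi^{(l)}&=\Tr\Psi_\omega(f),\\
\sum_l(1-z)z^l\,\|\Psi^{(l)}\|_F^2&\le\|\Psi_\omega(f)\|_z^2,\\
\sum_l(1-z)z^lN_k(l)&=\kappa^k ,
\end{align*}
where $\|\cdot\|_F$ is the Frobenius norm. Every square matrix $X$ obeys $|\mathrm{tr}\,X|\le\sqrt{\mathrm{rank}\,X}\,\|X\|_F$. Together with (\ref{RankEq}) and Cauchy--Schwarz in $l$, this yields
\begin{equation}
\label{TraceEq}
|\Tr\Psi_\omega(f)|^2\le m\binom{k+r}r\kappa^k\,\|\Psi_\omega(f)\|_z^2 .
\end{equation}

Finally, put $\delta=\xi/(4\kappa)$. A binomial probability is at most one, so
\[
\binom{k+r}r\le(1+\delta)^k(1+1/\delta)^r\le(1+\delta)^k(Ct)^r .
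\]
By the mass bounds in Lemma 2,
\[
\int\big[(1+\delta)\kappa\big]^{k(\omega)}d\mathsf m^n\le\Big[1-\eta\kappa-\frac{\eta\xi}2+\eta(1+\delta)\kappa\Big]^n=\Big(1-\frac{\eta\xi}4\Big)^n .
\]
Take the square root of (\ref{TraceEq}), integrate over $\omega$, and apply Cauchy--Schwarz and (\ref{ManyEq}). We obtain
\[
(\E\,fP)^2\le m\,(Ct)^r\Big(1-\frac{\eta_0\xi}{4t^3}\Big)^n\,\E f^2 .
\]
Since $\E P^2=1$, this gives (\ref{CorrEq}) with $c=\eta_0\xi/4$, and completes the proofs of Theorems 1 and 2.

\end{document}
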